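# Approximating partial vertex cover in bounded-degree hypergraphs for every edge size

Claude

*Autonomous unpublished manuscript*

**Abstract** In the $k$-partial vertex cover problem one seeks a smallest set of vertices meeting at least $k$ edges of a hypergraph. Suppose that edges have size at most $l$ and that vertex degrees are at most a constant $\Delta$, where $l,\Delta\ge2$. El Ouali, Fohlin and Srivastav obtained the approximation ratio $l(1-c/\Delta)$ when $k$ is at least a quarter of the number of edges, and asked about smaller $k$. For all $k$ and $l$ and every fixed $\epsilon>0$ we give a randomized polynomial-time algorithm with ratio
$$l\Big(1-\prod_{j=1}^{\Delta}\frac{j(l-1)}{j(l-1)+1}\Big)+\epsilon .$$
This answers their question. It also improves both the greedy ratio and the ratio that Saket and Sviridenko proved for covering all edges. For large $\Delta$, a semidefinite algorithm improves the ratio to
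$$l\Big(1-(1-o(1))\Big(\Delta^{-1/l}+\frac{\ln\ln\Delta}{\ln\Delta}\Big)\Big),$$
uniformly in $l$ and $k$. Assuming the unique games conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we show that this saving over $l$ is asymptotically optimal, and that the best possible ratio is $(1+o(1))\,l(1-\Delta^{-1/l})$. Both statements hold uniformly in $l$ as $\Delta\to\infty$.

**Keywords** Approximation algorithms · Hypergraphs · Partial vertex cover · Randomized rounding · Hardness of approximation

## 1 Introduction

Let $\mathcal H=(V,\mathcal E)$ be a hypergraph with $n$ vertices and $m$ edges, and let $1\le k\le m$. A *$k$-partial vertex cover* is a set of vertices that meets at least $k$ edges. The task is to find one of minimum size, and we denote that size by $\mathrm{Opt}$. The case $k=m$ is the hitting set problem, or equivalently set cover.

The two classical guarantees for this problem depend on one parameter each, the edge size $l$ or the vertex degree $\Delta$. This paper studies what can be achieved when the two are used together.

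### 1.1 Previous work

For arbitrary $k$, ratio $l$ is achievable (Gandhi et al. 2004), and the greedy algorithm has ratio $H_\Delta=\sum_{j\le\Delta}1/j$ (Slavík 1997). For graphs, Gandhi et al. (2004) obtained $2-\Theta(1/\Delta)$, and Halperin and Srinivasan (2002) obtained $2-\Theta(\ln\ln\Delta/\ln\Delta)$.

Our starting point is the work of El Ouali et al. (2014), who give three ratios for hypergraphs:

- $l(1-\frac{l-1}{4\Delta})$ for $l$-uniform hypergraphs with constant $\Delta$ and $l\le4\Delta$ (but see Remark 1);
- $l(1-\frac1{6D})$ for $l\ge3$ and constant edge degree $D$;
- $l(1-\frac{2-\sqrt3}{6\Delta})$ for $l\ge3$, constant $\Delta$ and $k\ge m/4$.

They ask whether a ratio of the last form holds for every $k$.

More is known for $k=m$. Krivelevich (1997) obtained $l(1-c\Delta^{-1/(l-1)})$. Saket and Sviridenko (2012) obtained $l-(l-1)\Delta^{-1/(l-1)}$, also with vertex weights. For $l=\Theta(\ln\Delta)$ they gave a nearly matching integrality gap, but a hardness factor of only $\Omega(\ln\Delta/(\ln\ln\Delta)^2)$. For graphs, Halperin (2002) obtained $2-(2-o(1))\ln\ln\Delta/\ln\Delta$, which Austrin et al. (2011) matched under the unique games conjecture (UGC). His statement for hypergraphs is discussed below.

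If the degree is unrestricted, ratio $l-\epsilon$ is hard under the UGC (Khot and Regev 2008), and NP-hard for $l\ge4$ (Karthik and Minzer 2026). If the edge size is unrestricted, ratio $\ln\Delta-O(\ln\ln\Delta)$ is NP-hard (Trevisan 2001). A proof of the UGC has recently been announced (OpenAI 2026). We keep the conjecture as an explicit hypothesis.

### 1.2 Our contribution

Put
$$\mu=\prod_{j=1}^{\Delta}\frac{j(l-1)}{j(l-1)+1},\qquad \rho=l(1-\mu),\qquad \nu=\Delta^{-1/l},\qquad \gamma=\frac{\ln\ln\Delta}{\ln\Delta}.$$
Our algorithms are randomized and run in polynomial time for constant $\Delta$. They place no restriction on $l$ or $k$.

The first has ratio $\rho+\epsilon$ (Theorem 1). Since $\mu\ge1/(\Delta+1)$, this settles the question of El Ouali et al. The number $\rho$ is strictly smaller than both $H_\Delta$ and the Saket–Sviridenko ratio for all $l,\Delta\ge2$. For $l=3$ and $\Delta=10$ it is about $2.19$. The corresponding values are $2.85$ for El Ouali et al., $2.93$ for greedy, and $2.37$ for Saket and Sviridenko, who require $k=m$. Specialized algorithms remain better for some parameters, such as $\Delta=3$ (Gandhi et al. 2004).

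Our second result is the ratio $l(1-(1-o(1))(\nu+\gamma))$ as $\Delta\to\infty$, uniformly in $l$ (Theorem 2). For fixed $l\ge3$ this raises the saving for partial covers from order $1/\Delta$ to order $\ln\ln\Delta/\ln\Delta$.

Finally, assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. We prove that the best achievable ratio $R$ satisfies
$$R\sim l(1-\nu)\qquad\text{and}\qquad l-R\sim l(\nu+\gamma)$$
as $\Delta\to\infty$, uniformly in $l\ge2$ (Theorem 3). The same formulas hold for $k=m$, which closes the gap left by Saket and Sviridenko. They also hold with the edge degree $D$ in place of $\Delta$.

One discrepancy should be pointed out. For $k=m$ and fixed $l$, Halperin (2002) states the ratio $l-(1-o(1))\,l(l-1)\gamma$. For $l=2$ this agrees with Theorem 3. For $l\ge3$ the coefficient $l(l-1)$ exceeds the coefficient $l$ that Theorem 3 allows, so that statement is incompatible with our complexity assumptions. We use no theorem from that paper, and we prove the lower bound in full.

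### 1.3 Outline of the paper

Section 2 collects notation and tools. Section 3 describes a rounding of the linear relaxation and estimates its mean and variance, and Section 4 derives the first ratio. Section 5 contains the semidefinite algorithm and Section 6 the lower bound.

## 2 Preliminaries and definitions

### 2.1 Hypergraphs and algorithms

Edges are nonempty and may be repeated. Throughout, $l\ge2$ and $\Delta\ge2$ are upper bounds on the edge sizes and the vertex degrees. The *edge degree* of $E$ is the number of edges meeting $E$. It is at most $l\Delta$, and it is at least the degree of each vertex of $E$. We write $\operatorname{cov}(S)$ for the number of edges meeting $S$, and we put $x(E)=\sum_{v\in E}x_v$ and $t_+=\max(t,0)$. Clearly $k/\Delta\le\mathrm{Opt}\le k$.

A randomized algorithm has *ratio* $\alpha$ if it runs in polynomial time and returns a feasible solution that has size at most $\alpha\,\mathrm{Opt}$ with probability at least $2/3$. As usual we describe algorithms in real arithmetic. Numerical errors can be made negligible and are absorbed by the slack in our ratios.

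Any set $S$ can be *repaired*: while it meets fewer than $k$ edges, add a vertex of an uncovered edge.

**Proposition 1** *If $C$ is obtained by repairing a random set $S$, and $W=\operatorname{cov}(S)$, then*
$$\mathbb E|C|\le\mathbb E|S|+(k-\mathbb EW)_++\sqrt{\operatorname{Var}W}.\tag{1}$$
*Suppose that $S$ can be sampled in polynomial time, that $\alpha$ is bounded by a constant, and that $\mathbb E|C|\le\alpha\,\mathrm{Opt}$ whenever $\mathrm{Opt}$ exceeds some constant. Then ratio $\alpha+\epsilon$ is achievable for every fixed $\epsilon>0$.*

*Proof* Repairing adds at most $(k-W)_+\le(k-\mathbb EW)_++|W-\mathbb EW|$ vertices, which gives (1). Optima of constant size are found by enumeration. Otherwise, by Markov's inequality, it suffices to take the best of constantly many trials. □

### 2.2 Probabilistic inequalities

The following three facts are standard (see Boucheron et al. 2013).

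*Harris' inequality.* For independent real random variables, two decreasing events are nonnegatively correlated. An increasing and a decreasing event are nonpositively correlated.

*The Efron–Stein inequality.* Let $Z$ be a function of independent variables, and let $Z_i$ be its value after the $i$-th variable is resampled. Then $\operatorname{Var}Z\le\frac12\sum_i\mathbb E(Z-Z_i)^2$.

*The Gaussian Poincaré inequality.* If $G\sim N(0,\Sigma)$ and $\Psi$ is Lipschitz, then $\operatorname{Var}\Psi(G)\le\|\Sigma\|_{\rm op}\,\mathbb E\|\nabla\Psi(G)\|^2$.

## 3 The rounding algorithm, its mean and its variance

The linear relaxation minimizes $\sum_vx_v$ subject to $x(E)\ge z_E$ for all $E$ and $\sum_Ez_E\ge k$, with all variables in $[0,1]$. Let $\mathrm{Opt}^*\le\mathrm{Opt}$ be its value.

Put $P_d(r)=\prod_{j=1}^d\frac j{j+r}$. The beta integral gives
$$\int_0^\infty ae^{-at}(1-e^{-bt})^d\,dt=P_d(a/b)\qquad(a,b>0).\tag{2}$$
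Define
$$f(y)=1-P_\Delta\Big(\frac y{1-y}\Big)\quad(0\le y<1),\qquad f(1)=1.$$
Then $f$ is an increasing bijection of $[0,1]$, and $\rho=lf(1/l)$.

### 3.1 The algorithm

We use exponential clocks, which Buchbinder et al. (2013) applied to set cover. The product $\mu$ is the Caro–Tuza (1991) bound on the independence ratio; for the analysis of random orders by correlation inequalities see Shachnai and Srinivasan (2004). We add two ingredients. The clock rates depend nonlinearly on $x$, and a padding step protects edges that are only fractionally covered.

**Algorithm 1** The input is $x\in[0,1]^V$.

1. *Pre-cover.* Put every $v$ with $\rho x_v\ge1$ into $S$, and remove it together with its edges. Delete the vertices with $x_v=0$ from the remaining edges, and discard empty edges.
2. *Clocks.* Set $y_v=f^{-1}(\rho x_v)$. Draw independent exponential variables $T_v$ of rate $y_v$ for the vertices, and $T_E$ of rate $(1-y(E))_+$ for the edges. Rate zero means $T_E=\infty$.
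3. *Winners.* The clocks of $E$ are $T_E$ and the $T_v$ with $v\in E$. A vertex *wins* $E$ if its clock is the smallest of these. Put all winners into $S$.
4. *Padding.* Let $Q_v(t)$ be the probability that $v$ wins no edge given $T_v=t$, and let $h_v(t)=1-e^{-(1-y_v)t}$. Independently leave out each non-winner $v$ with probability $h_v(T_v)^\Delta/Q_v(T_v)$, and otherwise put it into $S$.

To see that Step 4 is well defined, let $A_{v,E}(t)$ be the event that some clock of $E$ other than $T_v$ is smaller than $t$. This event is decreasing. The other clocks have total rate at least $1-y_v$, so it has probability at least $h_v(t)$. By Harris' inequality,
$$Q_v(t)=\Pr\Big(\bigcap_{E\ni v}A_{v,E}(t)\Big)\ge h_v(t)^\Delta .$$
Inclusion–exclusion computes $Q_v(t)$ from at most $2^\Delta$ terms.

### 3.2 Expectation and variance

**Lemma 1** (i) *The function $f$ is strictly concave, and $f'(0)=H_\Delta$.*

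(ii) *For $0<Y<1$,*
$$\frac{f(Y/l)}{f(1/l)}\le1-P_{\Delta-1}(Y)+\frac Y\Delta .$$

*Proof* (i) Write $r=y/(1-y)$, $a=\sum_{j=1}^\Delta\frac{1+r}{j+r}$ and $b=\sum_{j=1}^\Delta(\frac{1+r}{j+r})^2$. Since $dr/dy=(1+r)^2$,
$$f'=(1-f)(1+r)a,\qquad f''=-(1-f)(1+r)^2\big((a-1)^2+b-1\big).$$
As $b>1$, this proves (i).

(ii) We first reduce to $l=2$. We have $yf'(y)/f(y)=a(r)/q(r)$, where $q(r)=(1/P_\Delta(r)-1)/r$ is a polynomial with nonnegative coefficients. The function $a$ is increasing and concave in $r$. With $H=H_\Delta$ and $H^{(2)}=\sum_{j\le\Delta}j^{-2}\ge1$,
$$a(0)=q(0)=H,\qquad a'(0)=H-H^{(2)}\le\tfrac12(H^2-H^{(2)})=q'(0).$$
Hence $0<a'(r)\le q'(r)$ for all $r\ge0$. Concavity of $a$ and convexity of $q$ now give
$$\frac a{a'}\ge r+\frac H{a'}\ge r+\frac H{q'}\ge\frac q{q'}.$$
So $yf'(y)/f(y)$ is nonincreasing, and therefore $f(Yy)/f(y)$ is nondecreasing in $y$. It remains to treat $l=2$.

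Now let $r=Y/(2-Y)\le Y$. Since $f(1/2)=\Delta/(\Delta+1)$, the assertion is the case $d=\Delta$ of
$$(d+1)P_d(r)-dP_{d-1}(Y)\ge1-Y.$$
Equality holds for $d=1$. When $d$ increases by one, the left side increases by
$$(1-r)P_{d+1}(r)-(1-Y)P_d(Y)=(1-Y)\Big(\prod_{j=1}^d\frac{j+1}{j+1+r}-\prod_{j=1}^d\frac j{j+Y}\Big)\ge0.\qquad\square$$

**Lemma 2** *The set $S$ produced by Algorithm 1 satisfies:*

(i) $\Pr(v\in S)=\min(1,\rho x_v)$ *for every vertex $v$;*

(ii) $\Pr(S\cap E\ne\emptyset)\ge\min(1,x(E))$ *for every edge $E$;*

(iii) $\operatorname{Var}\operatorname{cov}(S)\le4\Delta^4\,\mathbb E|S|$.

*Proof* Only the vertices and edges that survive Step 1 need attention.

(i) Given $T_v=t$, the vertex is left out with probability exactly $h_v(t)^\Delta$. By (2), $\Pr(v\in S)=f(y_v)=\rho x_v$.

(ii) Let $Y=y(E)$. If $Y\ge1$, then $E$ has a winner. Suppose that $Y<1$. By concavity, $\rho x(E)=\sum_{v\in E}f(y_v)\le lf(Y/l)$, so
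$$x(E)\le f(Y/l)/f(1/l).\tag{3}$$
If $E$ is uncovered, then its earliest vertex is left out. Fix $v\in E$, condition on $T_v=t$, and put
$$A=\bigcap_{F\ni v,\ F\ne E}A_{v,F}(t),\qquad B=\{T_u>t\text{ for all }u\in E\setminus\{v\}\}.$$
The vertex $v$ is the earliest vertex of $E$ and wins no edge exactly when $A\cap B\cap\{T_E<t\}$ occurs. The clock $T_E$ is independent of $A\cap B$. Harris' inequality gives both
$$\Pr(A\cap B)\le\Pr(A)\,e^{-(Y-y_v)t}\qquad\text{and}\qquad Q_v(t)\ge\Pr(A)\,h_v(t).$$
So the conditional probability that $v$ is earliest and is left out is at most
$$e^{-(Y-y_v)t}\,(1-e^{-(1-Y)t})\,h_v(t)^{\Delta-1}.$$
We bound $h_v(t)$ by $1-e^{-t}$, integrate against $y_ve^{-y_vt}$, and sum over $v\in E$. By (2),
$$\Pr(S\cap E=\emptyset)\le Y\int_0^\infty(e^{-Yt}-e^{-t})(1-e^{-t})^{\Delta-1}dt=P_{\Delta-1}(Y)-\frac Y\Delta .$$
By Lemma 1(ii) and (3), this is at most $1-x(E)$.

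(iii) Implement Step 4 with an independent uniform variable $U_v$ for each vertex. Suppose that the pair $(T_v,U_v)$ is resampled. If $v\notin S$ both before and after, then no winner changes, and $S$ is unchanged. The opposite event has probability at most $2f(y_v)$. On that event the only vertices that can change status are $v$ and the earliest other vertex of each edge at $v$. These are at most $\Delta+1$ vertices.

Resampling $T_E$ changes the status of at most one vertex. It does so only if $E$ has a winner before or after, which has probability at most $2y(E)$.

Each vertex affects $\operatorname{cov}(S)$ by at most $\Delta$, and $y_v\le f(y_v)$ by concavity. The Efron–Stein inequality therefore gives
$$\operatorname{Var}\operatorname{cov}(S)\le\Delta^2\big((\Delta+1)^2+\Delta\big)\sum_vf(y_v)\le4\Delta^4\,\mathbb E|S|.\qquad\square$$

## 4 Analysis for constant vertex degree

**Theorem 1** *Fix $\Delta\ge2$ and $\epsilon>0$. For arbitrary $l\ge2$ and $k$, the $k$-partial vertex cover problem has a randomized algorithm with ratio $\rho+\epsilon$. Moreover,*
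$$\rho\le l\Big(1-\frac1{\Delta+1}\Big),\qquad\rho<H_\Delta,\qquad\rho<l-(l-1)\Delta^{-1/(l-1)}.$$

*Proof* Apply Algorithm 1 to an optimal solution of the linear relaxation, and repair the result. By Lemma 2, $\mathbb E\operatorname{cov}(S)\ge k$, and (1) gives
$$\mathbb E|C|\le\rho\,\mathrm{Opt}^*+2\Delta^2\sqrt{\rho\,\mathrm{Opt}^*}.$$
By Lemma 1(i), $\rho=lf(1/l)<f'(0)=H_\Delta$. So the last term is at most $\epsilon\,\mathrm{Opt}/2$ once $\mathrm{Opt}$ exceeds a constant depending only on $\Delta$ and $\epsilon$. Proposition 1 now gives the ratio.

The first inequality follows from $\mu\ge P_\Delta(1)=1/(\Delta+1)$. For the third, put $r=1/(l-1)$. Then
$$\mu=\frac{l-1}l\prod_{j=2}^\Delta\frac1{1+r/j}>\frac{l-1}l\,\Delta^{-r}\ge(e\Delta)^{-1/(l-1)}.\tag{4}$$
□

**Corollary 1** *For weighted hitting set, with $l$ and $\Delta$ both part of the input, a solution of expected weight at most $\rho$ times the LP optimum can be sampled in polynomial time.*

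*Proof* Here $x(E)\ge1$ for every edge, so (3) forces $y(E)\ge1$ for every edge that survives Step 1. Thus Steps 1–3 already produce a hitting set. Omitting Step 4 can only lower the probabilities in Lemma 2(i). □

**Remark 1** By (4), $\rho<l(1-\frac{l-1}{4\Delta})$ whenever $l\Delta^{1/(l-1)}\le4\Delta$. This condition holds at $l=2$ and at $l=3\Delta$. It therefore holds in between, because the logarithm of its left side is convex in $\ln(l-1)$.

At the endpoint $l=4\Delta$, Theorem 4 of El Ouali et al. (2014) would give a cover of size $\mathrm{Opt}^*$, which need not exist. Take disjoint triangles, replace each vertex by four twins, and let $k=m$. Then $l=8$, $\Delta=2$ and $\mathrm{Opt}=\frac43\mathrm{Opt}^*$.

## 5 Analysis for large vertex degree

**Theorem 2** *For every $\epsilon>0$ there is a $\Delta_0$ with the following property. For every fixed $\Delta\ge\Delta_0$, and arbitrary $l\ge2$ and $k$, the $k$-partial vertex cover problem has a randomized algorithm with ratio*
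$$l\Big(1-(1-\epsilon)\Big(\Delta^{-1/l}+\frac{\ln\ln\Delta}{\ln\Delta}\Big)\Big).$$

We fix $\epsilon<1/10$ and prove the theorem with $3\epsilon$ in place of $\epsilon$. Asymptotic notation refers to $\Delta\to\infty$ and is uniform in $l$.

For $l\ge1/\gamma$, (4) gives
$$\mu\ge(1-o(1))\nu\qquad\text{and}\qquad\mu\ge\nu^{1+o(1)}.\tag{5}$$
If $\nu\ge\gamma/\epsilon$, then $l\ge1/\gamma$, and Theorem 1 together with (5) suffices. So assume that $\nu<\gamma/\epsilon$. Then $l=O(\ln\Delta)$ is bounded by a constant.

Put $L=\ln(\Delta\ln\Delta)$. We choose a target saving $g$ and a parameter $K$ in two cases.

- *Case I: $\nu\le\epsilon\gamma$.* Let $g=(1-\epsilon)\gamma$ and $K=L/g$.
- *Case II: $\epsilon\gamma<\nu<\gamma/\epsilon$.* Here $l\sim1/\gamma$ and $u:=e^{-L/l}\sim\nu$. Let $g=(1-\epsilon)(u+1/l)$ and $K=l/u$.

In both cases, for large $\Delta$,
$$g\ge(1-2\epsilon)(\nu+\gamma),\qquad g\to0,\qquad K/L\to\infty,\qquad Kg\le L.\tag{6}$$
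For the last inequality in Case II, note that $Kg=O(l)=o(L)$.

### 5.1 The semidefinite relaxation

The next lemma combines a standard exchange argument with the conditioning method of Barak et al. (2011) and Raghavendra and Tan (2012).

**Lemma 3** *We may assume that $n\le l\Delta^2\,\mathrm{Opt}$. For any fixed $\delta>0$ one can then compute in polynomial time a vector $x\in[0,1]^V$, a positive semidefinite matrix $\Sigma$ with $\Sigma_{vv}=x_v(1-x_v)$, and for each edge $E$ a distribution of $0/1$ variables $(X_v)_{v\in E}$, with the following properties. The means and covariances of these variables are given by $x$ and $\Sigma$. With $z_E=\Pr(\sum_{v\in E}X_v\ge1)$,*
$$\sum_vx_v\le\mathrm{Opt},\qquad\sum_Ez_E\ge k,\qquad\|\Sigma\|_{\rm op}\le\delta n.$$

*Proof* If $n>l\Delta k$, let $V'$ consist of the $l\Delta k$ vertices of largest degree. Suppose that an optimal cover $C$ contains a vertex $v\notin V'$. The edges meeting $C\setminus\{v\}$ contain fewer than $l\Delta k$ vertices, so some $w\in V'$ lies in none of them. Replacing $v$ by $w$ does not reduce the coverage. We may therefore restrict all edges to $V'$ and discard the empty ones. Finally, $k\le\Delta\,\mathrm{Opt}$.

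Let $t=\lceil\delta^{-2}\rceil$, and consider polynomials modulo the relations $X_v^2=X_v$. For an integer $B$, the Lasserre relaxation asks for a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2(t+l)$ such that $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le t+l$, and
$$\tilde{\mathbb E}\Big[I\cdot\Big(B-\sum_vX_v\Big)\Big]\ge0,\qquad\tilde{\mathbb E}\big[I\cdot(\operatorname{cov}(X)-k)\big]\ge0 .$$
Here $I$ ranges over the indicators of assignments to at most $t$ variables. This is a semidefinite program of polynomial size, and it is feasible for $B=\mathrm{Opt}$. Take the least feasible $B$.

Whenever $\tilde{\mathbb E}I>0$, the conditioned functional $p\mapsto\tilde{\mathbb E}[Ip]/\tilde{\mathbb E}I$ is nonnegative on squares of polynomials of degree at most $l$. It therefore defines $x$, $\Sigma$ and edge distributions with all the required properties, except possibly the norm bound.

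Start with $I=1$. If $\|\Sigma\|_{\rm op}>\delta n$, then the Frobenius norm also exceeds $\delta n$, so some $w$ has $\sum_v\Sigma_{vw}^2>\delta^2n$. Conditioning on $X_w$ lowers the trace of $\Sigma$, on average, by
$$\sum_v\Sigma_{vw}^2/\Sigma_{ww}>4\delta^2n.$$
Condition on a value that achieves at least this decrease. Since the trace lies in $[0,n/4]$, the process stops after fewer than $t$ steps.

Also $\Sigma_{vw}^2\le\Sigma_{ww}/4$ implies $\Sigma_{ww}\ge4\delta^2$. Thus we condition only on events whose probability is bounded below by a constant, and the procedure is numerically stable. □

### 5.2 The rounding

We use a smoothed version of the Gaussian threshold rounding of Karger et al. (1998) and Halperin (2002). The smoothing is what allows the savings $\nu$ and $\gamma$ to add.

Let $\theta^2=2K/(l-1)$ and $\kappa=6^{-1/(l-1)}\ge1/6$. For $0\le\xi<1/(1-g)$ define
$$d(\xi)=1-(1-g)\xi,\qquad a(\xi)=1-(1-\kappa)\xi,\qquad b(\xi)=\frac{L+K(\xi-1)}l .$$
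Let $M(\xi)=\mathbb E\min(1,e^{Z-b(\xi)})$, where $Z$ is a centered Gaussian variable with variance
$$\tau^2=\theta^2\,\frac\xi l\Big(1-\frac\xi l\Big)=\frac{2K}{l^2}\cdot\frac{\xi(l-\xi)}{l-1}.$$

**Algorithm 2**

1. Compute $x$ and $\Sigma$ by Lemma 3, and set $\xi_v=lx_v$.
2. Put every $v$ with $\xi_v\ge1/(1-g)$ into $S$.
3. Draw $G\sim N(0,\Sigma)$. Given $G$, independently leave out each remaining vertex with probability
$$\pi_v=\frac{d(\xi_v)}{M(\xi_v)}\min\big(1,e^{\theta G_v-b(\xi_v)}\big),$$
and otherwise put it into $S$.

The next lemma shows that $\pi_v\le a(\xi_v)\le1$. Since $\mathbb E\pi_v=d(\xi_v)$, it follows that
$$\mathbb E|S|\le l(1-g)\,\mathrm{Opt}.\tag{7}$$

**Lemma 4** *For large $\Delta$ we have $a(\xi)M(\xi)\ge d(\xi)$ for all $0\le\xi<1/(1-g)$.*

*Proof* Write $s=\xi-1$ and $c=\sqrt{L/K}=o(1)$.

Suppose first that $s\le-c$. Then $b\le-Kc/(2l)$ and $\tau^2\le4K\xi/l^2$. Chebyshev's inequality gives $1-M\le\Pr(Z<b)\le16\xi/L$. Hence $aM\ge1-(5/6+16/L)\xi\ge d$.

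Now let $-c<s<g/(1-g)$. In this range
$$d=g-s+gs=o(1),\qquad a\ge\kappa-o(1),\qquad\tau^2=(2+o(1))K/l^2.$$

*Case I.* If $s\le-g$, then $b\le0$. So $M\ge1/2$, and $aM\ge1/14\ge d$. If $s>-g$, then $d\le2g$ and $0<b\le(2+o(1))L/l$. Therefore
$$\frac{b^2}{2\tau^2}\le(1+o(1))Lg=(1-\epsilon+o(1))\ln\ln\Delta .$$
The usual lower bound for the Gaussian tail gives $M\ge\Pr(Z\ge b)\ge(\ln\Delta)^{-1+\epsilon-o(1)}\ge14g$. As $a\ge1/7$, this suffices.

*Case II.* Here $a\ge1-o(1)$, $e^{-b}=ue^{-s/u}$, and $\tau^2/2=(1+o(1))/(lu)=O(1)$. Using $e^t\ge1+t$ and $\ln(1-\epsilon/2)\ge-0.6\epsilon$, we get
$$\Big(1-\frac\epsilon2\Big)e^{\tau^2/2-b}\ge(1-0.6\epsilon)u+\frac{1-o(1)}l-s\ge d .$$
The last step uses $d\le g-s+2g^2$.

Put $d'=d/(1-\epsilon/2)=o(1)$ and $\Lambda=e^{Z-\tau^2/2}$. Then $e^{Z-b}\ge d'\Lambda$, $\mathbb E\Lambda=1$ and $\mathbb E\Lambda^2=e^{\tau^2}=O(1)$. Since $\min(1,t)\ge t-t^2$,
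$$M\ge\mathbb E\min(1,d'\Lambda)\ge(1-o(1))d' .$$
Hence $aM\ge d$. □

**Lemma 5** *For large $\Delta$, every edge satisfies $\Pr(S\cap E\ne\emptyset)\ge(1-e^{-L})z_E$.*

*Proof* We may assume that Step 2 does not cover $E$. For the analysis, pad $E$ to size $l$ with dummy vertices having $X_v=0$. They have $G_v=0$ and $\pi_v=1$, because $b(0)<0$. Write $z=z_E$, $\eta=1-z$, $N=\sum_{v\in E}X_v$ and
$$\Pi=\Pr(S\cap E=\emptyset)=\mathbb E\prod_{v\in E}\pi_v .$$

**Claim 1** *If $\eta\le g/4$, then $\Pi\le\eta+e^{-L}z$.*

Since $N\in\{0,\dots,l\}$, we have $(N-1)^2\le(l-1)(N-1)+l\,\mathbf 1_{N=0}$. Hence
$$\operatorname{Var}N\le(l-1)(x(E)-1)+l\eta.\tag{8}$$
The Gaussian variable $\sum_{v\in E}G_v$ has variance $\operatorname{Var}N$. Moreover $\pi_v\le e^{\theta G_v-b(\xi_v)}$ and $\sum_{v\in E}b(\xi_v)=L+K(x(E)-1)$. Thus
$$\Pi\le\exp\Big(\frac K{l-1}\operatorname{Var}N-L-K(x(E)-1)\Big)\le e^{-L+2K\eta}.$$
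The right side is convex in $\eta$. By (6), its value at $\eta=g/4$ is at most $e^{-L/2}\le g/4$. So it is at most $(1-4\eta/g)e^{-L}+\eta$, which proves Claim 1.

**Claim 2** *If $\eta\ge g/4$, then $\Pi\le\eta$.*

For every $v\in E$, Lemma 4 gives $\Pi\le d(\xi_v)\prod_{w\in E\setminus\{v\}}a(\xi_w)$. Take the geometric mean of these $l$ bounds and apply the AM–GM inequality. The average of the $\xi_v$ is $x(E)\ge z$, so
$$\Pi\le\psi(z):=d(z)\,a(z)^{l-1}.$$
On $[0,1]$ the function $\psi$ is a product of positive decreasing affine functions, and is therefore convex. We have $\psi(0)=1$. Since $(l-1)(1/\kappa-1)\le5$,
$$\psi(1-g/4)\le\frac{5g}4\cdot\frac16\,e^{5g/4}\le\frac g4 .$$
Hence $\psi(z)\le1-z$ on $[0,1-g/4]$. This proves Claim 2 and the lemma. □

*Proof of Theorem 2* Run Algorithm 2, repair $S$, and let $W=\operatorname{cov}(S)$. By Lemma 5,
$$k-\mathbb EW\le e^{-L}k\le\mathrm{Opt}/\ln\Delta .$$
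Given $G$, the Efron–Stein inequality bounds the variance of $W$ by $n\Delta^2$. Each $\pi_v$ is a $\theta$-Lipschitz function of $G_v$, so the partial derivatives of $\mathbb E(W\mid G)$ have absolute value at most $\theta\Delta$. The Gaussian Poincaré inequality now gives
$$\operatorname{Var}W\le\Delta^2(n+\delta\theta^2n^2).$$
Recall that $n\le l\Delta^2\mathrm{Opt}$. For a sufficiently small constant $\delta$, we get $\sqrt{\operatorname{Var}W}\le\mathrm{Opt}/\ln\Delta$ whenever $\mathrm{Opt}$ exceeds a constant. By (6), (7) and Proposition 1, we obtain the ratio
$$l(1-g)+3/\ln\Delta\le l\big(1-(1-3\epsilon)(\nu+\gamma)\big).\qquad\square$$

## 6 Lower bounds for bounded vertex degree and bounded edge degree

A *unique game* consists of a biregular bipartite graph with sides $W$ and $U$, and a permutation $\pi_{wu}$ of $[s]=\{1,\dots,s\}$ for each edge $wu$. A labeling $\lambda$ satisfies $wu$ if $\pi_{wu}(\lambda(w))=\lambda(u)$. The UGC (Khot 2002; Khot and Regev 2008) asserts that for every $\zeta>0$ there is an $s$ for which it is NP-hard to distinguish the following two cases:

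- YES: some labeling satisfies at least a $1-\zeta$ fraction of the edges;
- NO: no labeling satisfies more than a $\zeta$ fraction.

Let $R(l,\Delta)$ be the infimum of the ratios of randomized algorithms for partial vertex cover with edge sizes at most $l$ and vertex degrees at most $\Delta$.

**Theorem 3** *Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. As $\Delta\to\infty$, uniformly in $l\ge2$,*
$$R(l,\Delta)\sim l\big(1-\Delta^{-1/l}\big),\qquad l-R(l,\Delta)\sim l\Big(\Delta^{-1/l}+\frac{\ln\ln\Delta}{\ln\Delta}\Big).$$
*Both formulas remain true if the instances are required to be $l$-uniform, to have $k=m$, or to have edge degree at most $\Delta$.*

We follow the reduction scheme of Khot et al. (2007). We then sparsify at random, as in Trevisan (2001) and Austrin et al. (2011).

### 6.1 An inequality for functions with small influences

Fix $0<\sigma\le1/l$ with $\sigma<1/2$, and put
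$$\beta=\frac\sigma{(l-1)(1-\sigma)},\qquad p=\frac1{l(1-\sigma)}.$$
Let $\mathcal D$ be the distribution on $\{0,1\}^l$ that gives the all-ones vector with probability $\beta$, and otherwise a uniformly random unit vector. It is chosen so that (8) holds with equality and $\eta=0$. Each coordinate has mean $p$.

The correlation matrix $\Gamma$ of $\mathcal D$ has eigenvalue
$$\frac{(l-1)^2\beta(1-\beta)}{lp(1-p)}=l\sigma$$
on the all-ones vector. Its other eigenvalues all equal $l(1-\sigma)/(l-1)\ge l\sigma$. So $\Gamma\succeq l\sigma I$.

Equip $\{0,1\}^s$ with the $p$-biased product measure. The noise operator $\mathrm T_\omega$ resamples each bit independently with probability $1-\omega$. The influence of coordinate $j$ is $\operatorname{Inf}_j(F)=\sum_{A\ni j}\hat F(A)^2$. We use hypercontractivity in the following form (O'Donnell 2014, Chapter 10). For $p,\omega\in(0,1)$ there is a $c\in(0,1]$, independent of $s$, such that $\|\mathrm T_\omega h\|_{2+c}\le\|h\|_2$ for all $h$.

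Let $x^1,\dots,x^l\in\{0,1\}^s$ be the rows of a matrix whose columns are independent samples from $\mathcal D$. The next lemma is a discrete counterpart of a Gaussian inequality of Chen et al. (2015). We prove it one coordinate at a time, following De et al. (2013).

**Lemma 6** *For $\omega,\delta\in(0,1)$ there is a $\tau>0$, independent of $s$, with the following property. If $F:\{0,1\}^s\to[0,1]$ satisfies $\operatorname{Inf}_j(\mathrm T_\omega F)\le\tau$ for all $j$, then*
$$\mathbb E\prod_{i=1}^l\mathrm T_{\omega^2}F(x^i)\ge(\mathbb EF)^{1/\sigma}-\delta .$$

*Proof* Let $\alpha=\delta/(2l)$ and replace $F$ by $\alpha+(1-\alpha)F$. This raises the left side by at most $\delta/2$, does not lower the mean, and does not raise any influence. So it suffices to prove the bound with error $\delta/2$ when $F\ge\alpha$.

Let $q=1/(l\sigma)\ge1$ and $J(t)=\prod_it_i^q$. On $[\alpha,1]^l$ we have $J(t)\le\prod_it_i$, and the third derivatives of $J$ are bounded.

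Let $M_j$ be the conditional expectation of $\mathrm T_{\omega^2}F$ given the first $j$ bits. Its increments have the form
$$D_j(x)=M_j(x)-M_{j-1}(x)=\phi_j(x)\,\frac{x_j-p}{\sqrt{p(1-p)}},$$
where $\phi_j$ depends only on the first $j-1$ bits.

Condition on the first $j-1$ columns, and expand $J(M_j(x^1),\dots,M_j(x^l))$ around the point $t=(M_{j-1}(x^i))_i$. The linear term has mean zero. With $w_i=\phi_j(x^i)/t_i$, the quadratic term has mean
$$\tfrac12J(t)\,w^{\mathsf T}(q^2\Gamma-qI)w\ge0 .$$
Summing over $j$, we obtain
$$\mathbb E\prod_i\mathrm T_{\omega^2}F(x^i)\ge(\mathbb EF)^{ql}-C\sum_j\mathbb E|D_j|^3,$$
where $C$ depends only on $l$, $q$ and $\alpha$.

Let $D_j'$ be the corresponding increments for $\mathrm T_\omega F$. Then $D_j=\mathrm T_\omega D_j'$, $\|D_j'\|_2^2\le\operatorname{Inf}_j(\mathrm T_\omega F)\le\tau$, and $\sum_j\|D_j'\|_2^2\le1$. Since $|D_j|\le1$, hypercontractivity gives
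$$\sum_j\mathbb E|D_j|^3\le\sum_j\|D_j'\|_2^{2+c}\le\tau^{c/2}.$$
It remains to choose $\tau$ with $C\tau^{c/2}\le\delta/2$. □

### 6.2 The reduction

**Proposition 2** *Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $\Delta\ge40$, and let $\sigma$ be as above. Then hitting set in $l$-uniform hypergraphs of vertex degree at most $\Delta$ has no randomized algorithm with ratio*
$$l(1-\sigma)\big(1-(4l/\Delta)^\sigma-1/\Delta\big).$$

*Proof* We choose, in this order, a small $\delta>0$, the number $\omega$ with $1-\omega^2=\delta/2$, the number $\tau$ from Lemma 6, and a sufficiently small $\zeta$.

Given a unique game, let $\Omega=U\times\{0,1\}^s$, equipped with the product of the uniform and the $p$-biased measure. Generate a random $l$-tuple of points of $\Omega$ as follows.

1. Choose $w\in W$ uniformly, and choose independent uniform neighbors $u_1,\dots,u_l$ of $w$.
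2. Choose $x^1,\dots,x^l$ as in Section 6.1. Resample each bit independently with probability $1-\omega^2$, obtaining $\tilde x^1,\dots,\tilde x^l$.
3. Output the points $o_i=(u_i,\pi_{wu_i}\tilde x^i)$, where $(\pi x)_{\pi(j)}=x_j$.

Each $o_i$ is distributed according to the measure on $\Omega$.

In the YES case, let $\lambda$ be a good labeling. The set $A=\{(u,x):x_{\lambda(u)}=1\}$ has measure $p$. Every sample from $\mathcal D$ contains a $1$, so the tuple avoids $A$ with probability at most $l\zeta+\delta/2\le\delta$.

**Claim 3** *In the NO case, every $F:\Omega\to[0,1]$ satisfies $\mathbb E\prod_iF(o_i)\ge(\mathbb EF)^{1/\sigma}-2\delta$.*

Put $F_w(x)=\mathbb E_{u\sim w}F(u,\pi_{wu}x)$. Then
$$\mathbb E\prod_iF(o_i)=\mathbb E_w\,\mathbb E\prod_i\mathrm T_{\omega^2}F_w(x^i).$$
Call $w$ *bad* if $\operatorname{Inf}_j(\mathrm T_\omega F_w)>\tau$ for some $j$, and label it with such a $j$. For $u\in U$, list the coordinates whose influence on $\mathrm T_\omega F(u,\cdot)$ is at least $\tau/2$. The influences of this function sum to at most $1/(1-\omega^2)=2/\delta$, so each list has at most $4/(\delta\tau)$ entries.

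Influences are convex and at most $1$. Hence, for a bad $w$ with label $j$, at least a $\tau/2$ fraction of its neighbors $u$ have $\pi_{wu}(j)$ in their lists. Labeling each $u$ at random from its list shows that
$$\zeta\ge\Pr(w\text{ is bad})\cdot\delta\tau^2/8 .$$
For small $\zeta$, at most a $\delta$ fraction of the $w$ are therefore bad. Lemma 6 and Jensen's inequality now prove Claim 3.

We next construct the hypergraph. Let $N\ge|\Omega|/\delta$ be a polynomially bounded multiple of $2l$. Replace each $o\in\Omega$ by $\lceil N\Pr(o)\rceil$ copies. This gives $n$ vertices with $N\le n\le(1+\delta)N$.

Draw $\Delta N/(2l)$ independent tuples. In each, replace every entry independently by a uniformly random copy, and take the resulting set as an edge. Then delete all vertices of degree greater than $\Delta$, together with their edges. Each degree is binomial with mean at most $\Delta/2$. By the Chernoff and Markov inequalities, with probability at least $0.9$ at most $10e^{-\Delta/6}n$ vertices are deleted.

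In the YES case, take the surviving copies of $A$ and one vertex from each edge that they miss. By Markov's inequality, with probability at least $0.9$,
$$\mathrm{Opt}\le(p+\delta+5\delta\Delta/l)N.\tag{9}$$

In the NO case, let $I$ be any set of at least $((4l/\Delta)^\sigma+\delta)N$ of the $n$ vertices. Let $F(o)$ be the fraction of the copies of $o$ that lie in $I$. Then $|I|\le N\,\mathbb EF+|\Omega|$, so $\mathbb EF\ge(4l/\Delta)^\sigma$. By Claim 3, each sampled edge lies inside $I$ with probability at least $4l/\Delta-2\delta\ge3l/\Delta$. The probability that some such $I$ contains no sampled edge is thus at most $2^ne^{-3N/2}=o(1)$.

A hitting set together with the deleted vertices meets every sampled edge. Hence, with probability at least $0.9-o(1)$,
$$\mathrm{Opt}\ge\big(1-(4l/\Delta)^\sigma-\delta-10e^{-\Delta/6}\big)N.\tag{10}$$

We have $1/p=l(1-\sigma)$ and $10e^{-\Delta/6}<1/\Delta$. For small $\delta$, the quotient of the bounds in (10) and (9) therefore exceeds the ratio in the statement. An algorithm with that ratio would distinguish the two cases with bounded error.

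Finally, short edges can be filled up with new vertices of degree one. This changes neither the optimum nor the edge degrees. □

*Proof of Theorem 3* We begin with the upper bounds on $R$. Theorem 2 gives $l-R\ge(1-o(1))\,l(\nu+\gamma)$. If $l\le1/\gamma$, then $\nu=o(1)$, so $R\le l\sim l(1-\nu)$. If $l>1/\gamma$, then Theorem 1 and (5) give
$$R\le l(1-\nu^{1+o(1)})\sim l(1-\nu).$$
Here we use that, for $c>0$, the quotient $(1-\nu^c)/(1-\nu)$ lies between $c$ and $1$.

For the lower bounds, suppose first that $l\le\ln^2\Delta$. Apply Proposition 2 with $\sigma=\min(1/l,\gamma)$ and with degree bound $\lfloor\Delta/l\rfloor$. The instances then also have edge degree at most $\Delta$, and
$$R\ge l(1-\sigma)\big(1-(8l^2/\Delta)^\sigma-2l/\Delta\big).\tag{11}$$
Now $(8l^2)^\sigma=1+o(1)$ and $\Delta^{-\sigma}=\max(\nu,1/\ln\Delta)$. It follows that $l-R\le(1+o(1))\,l(\nu+\gamma)$.

If $l\le1/\gamma$, this also gives $R\ge(1-o(1))l$. If $1/\gamma<l\le\ln^2\Delta$, then $(8l^2/\Delta)^\sigma=\nu^{1-o(1)}$ and $1-\nu\ge1/(2\ln\Delta)$. So (11) gives $R\ge(1-o(1))\,l(1-\nu)$.

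Finally let $l>\ln^2\Delta$. Fill up the edges of the hard instances of edge size $\lfloor\ln^2\Delta\rfloor$ with new vertices of degree one. This shows that $R\ge(1-o(1))\ln\Delta\sim l(1-\nu)$. Moreover $l-R\le l\sim l(\nu+\gamma)$, because $\nu\to1$. □

## 7 Further work

Our algorithms for partial covers assume constant $\Delta$ and unit vertex weights. It would be useful to remove both assumptions, as Corollary 1 does for $k=m$, and to derandomize the algorithms. For $l=\Theta(\ln\Delta)$, Theorem 3 determines the leading term of the optimal ratio under its complexity assumptions, and the next term remains open.

## References

- Austrin P, Khot S, Safra M (2011) Inapproximability of vertex cover and independent set in bounded degree graphs. Theory Comput 7:27–43
- Barak B, Raghavendra P, Steurer D (2011) Rounding semidefinite programming hierarchies via global correlation. In: FOCS 2011
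- Boucheron S, Lugosi G, Massart P (2013) Concentration inequalities. Oxford University Press
- Buchbinder N, Naor J, Schwartz R (2013) Simplex partitioning via exponential clocks and the multiway cut problem. In: STOC 2013
- Caro Y, Tuza Z (1991) Improved lower bounds on k-independence. J Graph Theory 15:99–107
- Chen W-K, Dafnis N, Paouris G (2015) Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. Adv Math 280:643–689
- De A, Mossel E, Neeman J (2013) Majority is stablest: discrete and SoS. In: STOC 2013
- El Ouali M, Fohlin H, Srivastav A (2014) An approximation algorithm for the partial vertex cover problem in hypergraphs. J Comb Optim, published online 26 September 2014
- Gandhi R, Khuller S, Srinivasan A (2004) Approximation algorithms for partial covering problems. J Algorithms 53:55–84
- Halperin E (2002) Improved approximation algorithms for the vertex cover problem in graphs and hypergraphs. SIAM J Comput 31:1608–1623
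- Halperin E, Srinivasan A (2002) Improved approximation algorithms for the partial vertex cover problem. In: APPROX 2002, LNCS 2462, pp 161–174
- Karger D, Motwani R, Sudan M (1998) Approximate graph coloring by semidefinite programming. J ACM 45:246–265
- Karthik CS, Minzer D (2026) Improved multilayered PCPs and hypergraph vertex cover. arXiv:2609.06775
- Khot S (2002) On the power of unique 2-prover 1-round games. In: STOC 2002
- Khot S, Kindler G, Mossel E, O'Donnell R (2007) Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? SIAM J Comput 37:319–357
- Khot S, Regev O (2008) Vertex cover might be hard to approximate to within 2−ε. J Comput Syst Sci 74:335–349
- Krivelevich M (1997) Approximate set covering in uniform hypergraphs. J Algorithms 25:118–143
- O'Donnell R (2014) Analysis of Boolean functions. Cambridge University Press
- OpenAI (2026) The Unique Games Theorem. Preprint, github.com/openai/math
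- Raghavendra P, Tan N (2012) Approximating CSPs with global cardinality constraints using SDP hierarchies. In: SODA 2012
- Saket R, Sviridenko M (2012) New and improved bounds for the minimum set cover problem. In: APPROX 2012
- Shachnai H, Srinivasan A (2004) Finding large independent sets in graphs and hypergraphs. SIAM J Discrete Math 18:488–500
- Slavík P (1997) Improved performance of the greedy algorithm for partial cover. Inf Process Lett 64:251–254
- Trevisan L (2001) Non-approximability results for optimization problems on bounded degree instances. In: STOC 2001
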